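\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bdtau}{\boldsymbol{\tau}}
\newcommand{\bdv}{\boldsymbol{v}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Convergence Proof for\\ Flow Matching Quasi-Monte Carlo Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling with a learned transport map turns an expectation on $\R^d$ into an integral over the unit cube, to which quasi-Monte Carlo (QMC) rules apply. Zeng and Chen showed that the resulting integrand satisfies Owen's boundary growth condition, both for a general class of maps and for Euler-discretized Flow Matching, and deduced a root-mean-square error of $O(n^{-1+\epsilon})$ for scrambled nets. We give a short proof that needs neither the multivariate Fa\`a di Bruno formula nor any error theorem for singular integrands. One induction with the operators $u_j(1-u_j)\partial_j$ shows that, under their general hypotheses, the integrand vanishes at the boundary and has an integrable mixed derivative. The fundamental theorem of calculus then gives the stronger, deterministic bound $O(n^{-1}(\log n)^{d-1})$. For Flow Matching, the original argument requires the tail exponent $\alpha$ of the target to exceed $1$. We prove the theorem for all $\alpha\ge1$ and show that it fails for every $\alpha<1$.
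\end{abstract}

\section{Introduction}

Many problems in statistics and scientific computing ask for an expectation $\mu=\E_{X\sim\pi}[f(X)]$ under a density $\pi$ on $\R^d$. Quasi-Monte Carlo (QMC) rules can improve the Monte Carlo error $O(n^{-1/2})$ to nearly $O(n^{-1})$, but they are designed for the unit cube. A transport map $\bdtau:(0,1)^d\to\R^d$ moves the problem there. Since the derivatives of $\bdtau$ blow up at the boundary, one must check that the transformed integrand is still regular enough for QMC.

The usual criterion is the \emph{boundary growth condition} of Owen \cite{Owen06}, who derived from it a bound on the mean absolute error. He, Zheng and Wang \cite[Theorem 3.1]{HZW} obtained the corresponding root-mean-square error (RMSE) by combining a low-variation extension of the integrand with a variance bound for scrambled nets. Y.~Liu \cite{YLiu} gave a spectral treatment, and S.~Liu \cite{SLiu} verified the condition for a family of normalizing flows.

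Zeng and Chen \cite{ZC} treated importance sampling, first for general transport maps (their Theorem~11 and Corollary~12) and then for Flow Matching (their Theorem~17, on the FM-ISQMC estimator). They estimate three factors of the integrand separately, two by the multivariate Fa\`a di Bruno formula and one by expanding a determinant over permutations. They carry singular derivative bounds through the Euler steps by a third use of that formula, and they quote the RMSE theorem for singular integrands. Chen and Yu \cite{CY} follow the same route for diffusion models. We know of no other proof.

This paper shortens each stage of that route. First, we differentiate with $D_j=u_j(1-u_j)\partial_j$. These operators absorb the singular weights, so a one-line induction handles the whole integrand. Second, we keep a positive power of the distance to the boundary that is discarded in \cite[Proposition~9]{ZC} and \cite[Proposition~4.6]{CY}. With this power the integrand is not singular at all, and its error is at most a constant times the star discrepancy. Third, $D_j$ is an ordinary derivative in logistic coordinates, so the Flow Matching case rests on the fact that maps with bounded derivatives are closed under composition. Finally, we determine the range in which the Flow Matching theorem is true. It is stated in \cite{ZC} without a restriction on the tail exponent $\alpha$, although its proof needs $\alpha>1$. We prove it for $\alpha\ge1$, give a counterexample for each $\alpha<1$, and show that rescaling the base map restores it for every $\alpha>0$.

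The ingredients have precedents. Basu and Owen \cite{BO} give conditions for importance sampling integrands to have bounded variation. Heavy-tailed proposals are known to remove boundary singularities \cite{OWH,POH}. The closest result of this kind is due to Du and He \cite[Theorem 3.9(i)]{DH}, who obtain bounded variation when the weighted integrand and its derivatives decay at a Gaussian rate. Measuring regularity by vector fields tangent to the boundary is standard in analysis on manifolds with boundary \cite{Melrose}. In the critical case $\alpha=1$ we split the integrand into a regular part and a small remainder, as in \cite{Owen06,DH}, but use a rational multiplier in place of their extension and projection operators.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:general} treats general transport maps, Section~\ref{sec:fm} treats Flow Matching, and Section~\ref{sec:conclusions} concludes.

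\section{Background}\label{sec:background}

We write $a\lesssim b$ when $a\le Cb$ with $C$ independent of the variables $\bfu$ and $\bfx$, of the point set and its size, and of the parameter $\eta$ in Section~\ref{subsec:critical}. For $v\subseteq1{:}d=\{1,\dots,d\}$ we put $\partial^v=\prod_{j\in v}\partial_j$, while $\partial^\lambda$ refers to a multi-index $\lambda\in\mathbb{N}_0^d$. Derivatives that occur in a hypothesis are understood to be continuous and independent of the order of differentiation. Integrals without a domain are over $(0,1)^d$.

\subsection{Quasi-Monte Carlo and scrambled nets}

For points $\bfu_1,\dots,\bfu_n\in(0,1)^d$, define the integration error and the star discrepancy by
\[
R_n(\phi)=\frac1n\sum_{i=1}^n\phi(\bfu_i)-\int\phi,
\qquad
\Delta_n=\sup_{\bfz\in[0,1]^d}\bigl|R_n(\mathbf 1_{[0,\bfz)})\bigr|.
\]
We quote only two facts from QMC theory. Fix $t$, $d$ and a base $b$. In a scrambled $(t,m,d)$-net with $n=b^m\ge2$ points, each point is uniformly distributed on the cube, and almost surely
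\begin{equation}\label{eq:net}
\Delta_n\lesssim n^{-1}(\log n)^{d-1}.
\end{equation}
See \cite{Owen95} for uniformity and the preservation of the net property, and \cite[Theorem 4.10]{Nied} for the discrepancy of a net.

\subsection{Growth condition}

A function $h$ satisfies the \emph{boundary growth condition} if, for every $B>0$ and $v\subseteq1{:}d$,
\begin{equation}\label{eq:bgc}
|\partial^vh(\bfu)|\lesssim\prod_{j=1}^d\rho(u_j)^{-B-\mathbf 1_{\{j\in v\}}},
\qquad\text{where }\rho(u)=\min(u,1-u).
\end{equation}
To simplify this, set
\[
w_j=u_j(1-u_j),\qquad w=w_1\cdots w_d,\qquad D_j=w_j\partial_j,\qquad
D^v=\prod_{j\in v}D_j=\Bigl(\prod_{j\in v}w_j\Bigr)\partial^v .
\]
The $D_j$ commute and obey the product and chain rules. Moreover $D_jw=(1-2u_j)w$, and $\int w^{a}<\infty$ for $a>-1$.

Call a function $\phi$ \emph{slow} if $|\phi|\lesssim w^{-B}$ for every $B>0$. Bounded functions are slow, and so are sums and products of slow functions. Since $w_j\le\rho(u_j)\le2w_j$, condition \eqref{eq:bgc} says exactly that \emph{every $D^vh$ is slow}.

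A positive power of $w$ gives an error bound at once. The following lemma is the simplest case of the Koksma--Hlawka inequality, with its usual proof.

\begin{lemma}[Integrands vanishing at the boundary]\label{lem:kh}
Let $\delta>0$. If $|D^v\phi|\le Kw^{\delta}$ for all $v\subseteq1{:}d$, then $|R_n(\phi)|\le K\Delta_n\int w^{\delta-1}$.
\end{lemma}

\begin{proof}
We have $|\partial^{1:d}\phi|\le Kw^{\delta-1}$, which is integrable. For $j\notin v$, we also have $\partial^v\phi\to0$ as $u_j\to1$ with the other coordinates fixed. Integrating one variable at a time therefore gives
\[
\phi(\bfu)=(-1)^d\int\mathbf 1_{[0,\bfz)}(\bfu)\,\partial^{1:d}\phi(\bfz)\,d\bfz .
\]
By Fubini's theorem, $R_n(\phi)=(-1)^d\int R_n(\mathbf 1_{[0,\bfz)})\,\partial^{1:d}\phi(\bfz)\,d\bfz$, and the bound follows.
\end{proof}

\subsection{Transport maps and importance sampling}

As in \cite[Section 2.3]{ZC}, the transport map $\bdtau:(0,1)^d\to\R^d$ is a diffeomorphism, with Jacobian matrix $J_{\bdtau}=(\partial_\ell\tau_j)_{j,\ell}$. The importance sampling integrand and estimator are
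\[
h=(f\circ\bdtau)\,(\pi\circ\bdtau)\,|\det J_{\bdtau}|,
\qquad
\hat I_n=\frac1n\sum_{i=1}^nh(\bfu_i).
\]
If $h$ is slow, then it is integrable, and a change of variables gives $\int h=\mu$. In that case $\hat I_n-\mu=R_n(h)$, and $\hat I_n$ is unbiased for scrambled nets.

\section{Convergence analysis for general transport maps}\label{sec:general}

\subsection{Assumptions}

The hypotheses below are Assumptions 4--6 of \cite{ZC}.

\begin{assumption}[Growth of $f$]\label{as:f}
There is a univariate distribution function $F$ such that $|\partial^\lambda f(\bfx)|\lesssim\prod_{j=1}^d\rho(F(x_j))^{-B}$ for all $|\lambda|\le d$ and $B>0$.
\end{assumption}

\begin{assumption}[Decay of $\pi$]\label{as:pi}
There is $\alpha>0$ such that $|\partial^\lambda\pi(\bfx)|\lesssim\prod_{j=1}^de^{-\alpha|x_j|}$ for all $|\lambda|\le d$.
\end{assumption}

\begin{assumption}[Growth of $\bdtau$]\label{as:tau}
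There are $B_0,C_5>0$ such that, for all $j,\ell\in1{:}d$ and $v\subseteq1{:}d$,
\[
\textup{(a)}\ \ w_\ell D^v\partial_\ell\tau_j\text{ is slow},\qquad
\textup{(b)}\ \ \rho(F(\tau_j))^{-1}\lesssim w^{-B_0},\qquad
\textup{(c)}\ \ e^{-|\tau_j|}\lesssim w_j^{C_5}.
\]
\end{assumption}

Conditions (a)--(c) are inequalities (22)--(24) of \cite{ZC}, with $\rho(u_j)$ replaced by the comparable quantity $w_j$ and the last inequality exponentiated. Zeng and Chen also require $C_5>1/\alpha$. We keep that requirement separate and write it as $\beta>1$, where
\[
\beta=\alpha C_5 .
\]

\begin{remark}\label{rem:equiv}
Condition (a) holds if and only if all the functions $D^vD_\ell\tau_j$ are slow. Indeed, $D^vD_\ell\tau_j=w_\ell D^v\partial_\ell\tau_j$ when $\ell\notin v$. When $\ell\in v$, the two sides differ by $(1-2u_\ell)D^{v\setminus\{\ell\}}D_\ell\tau_j$, a bounded multiple of a function from the first case.
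\end{remark}

\subsection{Growth Analysis of the Integrand}

\begin{proposition}[Growth of $h$]\label{prop:h}
Under Assumptions~\ref{as:f}--\ref{as:tau}, we have $|D^vh|\lesssim w^{\beta-1-B}$ for every $v\subseteq1{:}d$ and $B>0$.
\end{proposition}

\begin{proof}
For $|\lambda|\le d$, put $g_\lambda=w^{-1}\cdot\bigl(\partial^\lambda(f\pi)\bigr)\circ\bdtau$. By (b), the derivatives of $f$ at $\bdtau$ are $\lesssim w^{-dB_0B}$ for every $B>0$, so they are slow. By (c), the derivatives of $\pi$ at $\bdtau$ are $\lesssim w^{\beta}$. Hence $g_\lambda$ is $w^{\beta-1}$ times a slow function.

The determinant of $J_{\bdtau}$ never vanishes, so it has constant sign. Multiplying the $\ell$th column by $w_\ell$ for each $\ell$ gives
\[
h=\pm\,g_0\,\det(D_\ell\tau_j)_{j,\ell}.
\]
We claim that $D^vh$ is a finite sum of terms $g_\lambda P$, where $|\lambda|\le|v|$ and $P$ is a polynomial in $\bfu$ and the functions $D^{v'}D_\ell\tau_j$ with $v'\subseteq v$. The last display is the case $v=\emptyset$. For $k\notin v$, the claim passes from $v$ to $v\cup\{k\}$ because
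\[
D_k(g_\lambda P)=g_\lambda\,\bigl(D_kP+(2u_k-1)P\bigr)+\sum_{j=1}^dg_{\lambda+e_j}\,(D_k\tau_j)\,P,
\]
where $e_j$ is the $j$th unit vector. Every such $P$ is slow by Remark~\ref{rem:equiv}, so $D^vh$ is $w^{\beta-1}$ times a slow function.
\end{proof}

\subsection{Main Convergence Theorem}

The next theorem contains Theorem~11 and Corollary~12 of \cite{ZC}, under the same hypotheses.

\begin{theorem}[Convergence for general transport maps]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:tau} hold with $\beta>1$. Then $h$ satisfies the boundary growth condition, and
\[
|\hat I_n-\mu|\lesssim\Delta_n
\]
for every point set in $(0,1)^d$. For scrambled nets the RMSE is therefore $O(n^{-1}(\log n)^{d-1})$, and in particular $O(n^{-1+\epsilon})$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Let $\delta=(\beta-1)/2$. Proposition~\ref{prop:h} with $B=\delta$ gives $|D^vh|\lesssim w^\delta$. Thus every $D^vh$ is bounded, hence slow, and Lemma~\ref{lem:kh} gives $|R_n(h)|\lesssim\Delta_n$. The rate follows from \eqref{eq:net}.
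\end{proof}

\begin{remark}
Assumption~\ref{as:pi} and condition (c) were used only through the bound $|(\partial^\lambda\pi)\circ\bdtau|\lesssim w^\beta$. The Gaussian-tail hypotheses of \cite[Theorem 4.8]{CY} give this bound with $\beta>1$, so the same proof covers that theorem.
\end{remark}

\subsection{The Critical Exponent}\label{subsec:critical}

The value $\beta=1$ lies outside the general theorem of \cite{ZC}. We need it only for Flow Matching with $\alpha=1$.

\begin{proposition}[Critical case]\label{prop:critical}
Let Assumptions~\ref{as:f}--\ref{as:tau} hold with $\beta=1$. Then $h$ satisfies the boundary growth condition, and for scrambled nets the RMSE of $\hat I_n$ is $O(n^{-1+\epsilon})$ for every $\epsilon>0$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:h} says that every $D^vh$ is slow, which is the first assertion. Fix $0<B<1/4$, and put $\chi=w/(w+\eta)$ for $\eta>0$. Since $D_j\chi=(1-2u_j)\chi(1-\chi)$, each $D^v\chi$ is $\chi$ times a fixed polynomial in $\bfu$ and $\chi$. As $0<\chi<1$, we get
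\[
|D^v\chi|\lesssim\chi\le(w/\eta)^{2B},\qquad 1-\chi\le(\eta/w)^{1/4}.
\]
Consequently
\[
|D^v(\chi h)|\lesssim\eta^{-2B}w^{B},\qquad |(1-\chi)h|\lesssim\eta^{1/4}w^{-1/4-B},
\]
and $w^{-1/4-B}$ is square integrable. Apply Lemma~\ref{lem:kh} to $\chi h$. For $\phi=(1-\chi)h$ use $(\E R_n(\phi)^2)^{1/2}\le2\|\phi\|_{L^2}$, which follows from the triangle inequality because each point is uniform. With \eqref{eq:net}, this yields
\[
\bigl(\E R_n(h)^2\bigr)^{1/2}\lesssim\eta^{-2B}n^{-1}(\log n)^{d-1}+\eta^{1/4}.
\]
Take $\eta=n^{-4}$ and $B<\epsilon/8$.
\end{proof}

\section{Growth Condition Verification for Flow Matching}\label{sec:fm}

\subsection{Setup and Definitions}

Let $\bdv_\theta:\R^d\times[0,1]\to\R^d$ be the learned vector field, and fix a number $N$ of Euler steps and a scale $s>0$. The Flow Matching map is $\bdtau=T\circ G$, where
\[
G_j(\bfu)=s\log\frac{u_j}{1-u_j},\qquad
T=T^{(N-1)}\circ\dots\circ T^{(0)},\qquad
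T^{(k)}(\bfx)=\bfx+\tfrac1N\,\bdv_\theta\bigl(\bfx,\tfrac kN\bigr).
\]
The map of \cite{ZC} is the case $s=1$, and $\hat I_n$ is then their FM-ISQMC estimator. As in \cite[Section 5.1]{ZC}, from now on $F(x)=(1+e^{-x})^{-1}$ is the logistic distribution function.

We retain the standing hypothesis that $\bdtau$ is a diffeomorphism. It holds, for instance, when $N$ exceeds the Lipschitz constant of $\bdv_\theta$ in $\bfx$, since each step is then the identity plus a contraction.

\begin{assumption}[Bounded vector field]\label{as:v}
The field $\bdv_\theta$ and its derivatives in $\bfx$ up to order $d+1$ are bounded.
\end{assumption}

This is implied by Assumption~13 of \cite{ZC}, which bounds the derivatives of all orders.

\subsection{Proof of the Growth Condition}

\begin{proposition}[Growth of the Flow Matching map]\label{prop:fm}
Under Assumption~\ref{as:v}, the map $\bdtau=T\circ G$ satisfies Assumption~\ref{as:tau} with $B_0=C_5=s$.
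\end{proposition}

\begin{proof}
Each step $T^{(k)}$ has bounded derivatives of orders $1,\dots,d+1$, and by the chain rule so does $T$. Since $D_\ell(\phi\circ G)=s\,(\partial_\ell\phi)\circ G$, the functions
\[
D^vD_\ell\tau_j=s^{|v|+1}(\partial^v\partial_\ell T_j)\circ G
\]
are bounded. Remark~\ref{rem:equiv} gives (a).

Summing the $N$ steps gives $|\tau_j-G_j|\le\sup|\bdv_\theta|$. Also $e^{-|G_j|/s}=w_j/\max(u_j,1-u_j)^2$ lies between $w_j$ and $4w_j$. Hence $w_j^s\lesssim e^{-|\tau_j|}\lesssim w_j^s$. The upper bound is (c). The lower bound gives (b), because $\rho(F(\tau_j))^{-1}=1+e^{|\tau_j|}\lesssim w_j^{-s}\le w^{-s}$.
\end{proof}

\subsection{Convergence of the FM-ISQMC Estimator}

\begin{theorem}[Convergence rate of FM-ISQMC]\label{thm:fm}
In the setting above, let Assumptions~\ref{as:f}, \ref{as:pi} and~\ref{as:v} hold with $\alpha s\ge1$. Then $h$ satisfies the boundary growth condition, and for scrambled nets $\hat I_n$ is unbiased with RMSE $O(n^{-1+\epsilon})$ for every $\epsilon>0$. If $\alpha s>1$, then moreover $|\hat I_n-\mu|\lesssim\Delta_n$ for every point set in $(0,1)^d$.
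\end{theorem}

\begin{proof}
By Proposition~\ref{prop:fm}, Assumption~\ref{as:tau} holds with $\beta=\alpha s$. Apply Theorem~\ref{thm:main} if $\beta>1$, and Proposition~\ref{prop:critical} if $\beta=1$.
\end{proof}

For $s=1$ this is Theorem~17 of \cite{ZC} for all $\alpha\ge1$. The proof given there verifies the transport assumption with $C_5=1$, so its requirement $C_5>1/\alpha$ confines it to $\alpha>1$. For the remaining values of $\alpha$ the statement is false.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $s=1$ and $0<\alpha<1$. There are $f$, $\pi$ and $\bdv_\theta$ satisfying all the other hypotheses of Theorem~\ref{thm:fm} for which both the boundary growth condition and the RMSE rate fail.
\end{proposition}

\begin{proof}
Take $d=1$, $\bdv_\theta=0$, $f=1$ and $\pi=c\,[F(1-F)]^\alpha$, where $c$ normalizes $\pi$. Assumption~\ref{as:pi} holds because $F(1-F)\le e^{-|x|}$ and $\pi'=\alpha(1-2F)\pi$. Here $h=c\,w^{\alpha-1}$, which is not slow.

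Nested uniform scrambling of a $(0,m,1)$-net places one uniform point in each interval $[i/n,(i+1)/n)$, independently. With $U$ uniform on $(0,1)$, the first interval alone gives
\[
\Var\hat I_n\ge n^{-2}\Var h(U/n)=c^2n^{-2\alpha}\Var Y_n,
\qquad Y_n=\bigl(U(1-U/n)\bigr)^{\alpha-1}.
\]
Write $\Var Y_n=\frac12\E(Y_n-Y_n')^2$, where $Y_n'$ is built from an independent copy of $U$. Fatou's lemma gives $\liminf\Var Y_n\ge\Var U^{\alpha-1}\in(0,\infty]$. For large $n$, the RMSE is thus at least a positive multiple of $n^{-\alpha}$.
\end{proof}

\begin{remark}
The two standing conventions taken from \cite{ZC} are also needed. For invertibility, let $d=N=1$, $\bdv_\theta=-2\tanh x$, $f=1$, and let $\pi$ be Gaussian. Then $T'$ changes sign, so $\int h=\int_\R\pi(T)|T'|>\int_\R\pi(T)T'=1=\mu$, and the estimator has a fixed bias. For the choice of $F$, note that a Gaussian $F$ would admit $f(x)=\cosh2x$ in Assumption~\ref{as:f}. This function has infinite mean under the density of the preceding proof with $\alpha=2$.
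\end{remark}

\section{Conclusions}\label{sec:conclusions}

The convergence theory of \cite{ZC} follows from the single estimate $|D^vh|\lesssim w^{\beta-1-B}$. In the range $\beta>1$ covered by the original proof, this estimate and the fundamental theorem of calculus bound the error by a multiple of the star discrepancy, with no randomization. For the standard logistic base, the Flow Matching theorem holds exactly in the range $\alpha\ge1$, and a base of scale $s\ge1/\alpha$ handles any $\alpha>0$. As in \cite{ZC}, the constants depend on the dimension and on the discretized flow, and we have not tracked this dependence.

\end{document}
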